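# Mean vector estimation for correlated and overdispersed counts: the number of replicates needed by nonparametric empirical Bayes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study simultaneous estimation of the means of $n$ count vectors whose coordinates may be correlated or overdispersed. Each vector has fixed dimension and is compound Poisson with a known finite set of event types. The event rates are unknown, lie below a known bound, and vary freely between vectors. Each vector is observed in $r$ independent replicates. We determine exactly how large $r$ must be for the Bayes oracle, which exploits the dependence, to be attainable. The threshold is a rank condition on the event types. Below it, the minimax regret stays bounded away from zero as $n$ grows. At or above it, for independent or locally dependent vectors, the rule based on the nonparametric maximum likelihood estimator (NPMLE) has regret at most $n^{-1/2+o(1)}$. The bound improves to $n^{-1+o(1)}$ when a fixed fraction of the vectors have all rates bounded away from zero. Neither exponent can be improved in general. We compute the threshold for several spatial structures. For example, it equals $\ell$ when events hit runs of at most $\ell$ positions in a long sequence.

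**MSC2020 subject classifications:** Primary 62C12; secondary 62C25, 62G05.

**Keywords and phrases:** Compound decision problem, empirical Bayes, identifiability, multivariate Poisson distribution, replication.

## 1. Introduction

The Poisson compound decision problem asks for the means $\theta_1,\dots,\theta_n$ of $n$ independent counts. Its benchmark is the Bayes rule for the empirical distribution of the means. Robbins [18] expressed this rule through the marginal probabilities of the counts. In the terminology of [5], one may estimate these probabilities directly ($f$-modeling), as in [3], or estimate the prior ($g$-modeling), for instance by the NPMLE [15]. Following the Normal theory of [13], Park and Park [16] studied the NPMLE rule for Poisson means and applied it to mutation counts in protein domains.

The independent case is now well understood. For bounded priors the minimax regret has order $n^{-1}(\log n/\log\log n)^2$ [17], and minimum distance rules, including the NPMLE rule, attain it [12]. Heavy tails are treated in [19] and deterministic means in [2]. The multivariate results of [11] allow dependent means, but the counts must be independent given the means.

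Counts often violate this assumption. One event may affect several neighboring positions, which creates correlation, or contribute several counts at one position, which creates overdispersion. Park and Park [16, Remark 6.3 and Section 7] suggest that accounting for correlation requires replicated data, and they leave estimation under spatial correlation open. This raises two questions. Is replication necessary even when $n$ is arbitrarily large? If so, how many replicates are enough?

The closest results concern other models or other benchmarks. For correlated Normal observations, [9] fits the marginal prior by composite likelihood and measures the effect of correlation by an effective sample size. The multivariate theory of [20] takes the noise covariances as known. Normal location-scale mixtures are not identifiable from single observations [22], and [8] fits them to repeated measurements. For general noise, [10] regresses one replicate on the others, which essentially attains the Bayes risk for $r-1$ replicates. Our benchmark uses all $r$ replicates and the joint distribution of the means and the dependence parameters.

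We answer both questions for compound Poisson counts with a fixed finite set of event types and bounded rates. Each coordinate $v$ has an explicit threshold $r_v$. With fewer than $r_v$ replicates, no estimator has vanishing worst-case regret. With $r_v$ replicates, the NPMLE rule has polynomially small regret, and nearly parametric regret under a nondegeneracy condition. The threshold exceeds one as soon as coordinate $v$ takes part in any joint or multiple event, so replication is indeed necessary. It is often small, however. Two replicates suffice for nearest-neighbor correlation along a sequence. On a cycle, the threshold for the mean vector is two if the length is odd and three if it is even.

Section 2 introduces the model and the estimator. Section 3 states the main results, and Section 4 develops the steps of the proof. Section 5 computes thresholds, and Section 6 treats counts along a single sequence. Section 7 concludes, and the proofs are in the Appendix.

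## 2. Simultaneous mean vector estimation with correlated counts

Let $\mathbb N=\{0,1,\dots\}$, and let $\mathcal A\subset\mathbb N^d\setminus\{0\}$ be a finite set containing the unit vectors $e_1,\dots,e_d$. We call its elements *event types* and the $d$ coordinates *sites*. For a rate vector $\lambda\in\Lambda=[0,b]^{\mathcal A}$, consider
$$Y=\sum_{\alpha\in\mathcal A}N_\alpha\,\alpha,\qquad N_\alpha\sim Poisson(\lambda_\alpha)\ \text{independently}.\tag{2.1}$$
If $\mathcal A$ contains only unit vectors, the coordinates of $Y$ are independent Poisson variables. If $\mathcal A\subset\{0,1\}^d$, then $Y$ is multivariate Poisson [21], with Poisson marginals and covariances $\sum_\alpha\alpha_u\alpha_v\lambda_\alpha$. Event types with an entry larger than one produce overdispersion.

We observe $n$ *units*. Unit $i$ has a deterministic unknown rate vector $\lambda_i\in\Lambda$. Its observation $X_i\in\mathbb N^{s}$, where $s=rd$, consists of $r$ independent copies of (2.1) and has probability function $p(x|\lambda_i)$. We fix a site $v$ and estimate the means
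$$\theta_i=\theta(\lambda_i),\qquad \theta(\lambda)=\sum_{\alpha\in\mathcal A}\alpha_v\lambda_\alpha .$$
Results for all $d$ sites follow by summing over $v$.

For a finite signed measure $\mu$ on $\Lambda$, put
$$p_\mu(x)=\int p(x|\lambda)\,d\mu(\lambda),\qquad g_\mu(x)=\int\theta(\lambda)p(x|\lambda)\,d\mu(\lambda).$$
The Bayes rule for a prior $G$ is $t_G=g_G/p_G$, with $0/0=0$, and $R^*(G)$ denotes its Bayes risk under squared error. Let $G_n$ be the empirical distribution of $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_n)$. Then $R^*(G_n)=\min_t n^{-1}\sum_iE(t(X_i)-\theta_i)^2$, and the regret of an estimator is
$$\mathrm{Reg}(\widehat{\boldsymbol\theta},\boldsymbol\lambda)=\frac1n\sum_{i=1}^nE(\widehat\theta_i-\theta_i)^2-R^*(G_n).\tag{2.2}$$
The oracle $t_{G_n}$ uses all sites and all replicates of a unit.

An approximate NPMLE is any prior $\widehat G_n$ on $\Lambda$ with
$$\prod_{i=1}^np_{\widehat G_n}(X_i)\ge n^{-2}\sup_{G}\prod_{i=1}^np_G(X_i),\tag{2.3}$$
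where the supremum is over priors on $\Lambda$. Our estimator is $\widehat\theta_i^{\,\mathrm{NP}}=t_{\widehat G_n}(X_i)$.

For the upper bounds the units need not be independent. We assume only that, for some $\kappa\ge1$ and all bounded $f_1,\dots,f_n$,
$$\mathrm{Var}\Big(\sum_{i=1}^nf_i(X_i)\Big)\le\kappa\sum_{i=1}^n\mathrm{Var}f_i(X_i).\tag{2.4}$$
This holds if each $X_i$ is independent of $X_j$ for all but at most $\kappa$ indices $j$, counting $j=i$. In particular, $\kappa=1$ for pairwise independent units.

## 3. Main results

**Notations.**

1. $|x|$ is the sum of the coordinates of $x$, and $z^x=\prod_lz_l^{x_l}$.
2. $m=\max_{\alpha\in\mathcal A}|\alpha|$ and $B=\max_{\Lambda}\theta$.
3. A number $a\in(0,b)$ is fixed, and $\Lambda_a=[a,b]^{\mathcal A}$.
4. The positive constants $c,C,n_0$ depend only on $\mathcal A,r,a,b$. The values of $c$ and $C$ may change between occurrences.

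Let $z=(z_1,\dots,z_r)$ consist of $r$ vectors of $d$ indeterminates. Let $M_r$ be the $|\mathcal A|\times rd$ matrix with entries
$$M_r\big(\alpha,(k,u)\big)=\alpha_u\,z_k^{\alpha},\qquad \alpha\in\mathcal A,\quad 1\le k\le r,\quad 1\le u\le d.\tag{3.1}$$

**Definition 3.1.** The *replication threshold* $r_v$ is the least $r$ for which no row $\alpha$ of $M_r$ with $\alpha_v>0$ is a linear combination of the other rows over the field $\mathbb R(z)$. We put $r^*=\max_vr_v$.

The defining property persists when $r$ increases, and Theorem 5.1 shows that $r_v\le|\mathcal A|$. The threshold $r^*$ for the whole mean vector is the least $r$ for which $M_r$ has full row rank.

**Theorem 3.1.** *In the model of Section 2, fix $\mathcal A$, $r$, $v$ and $0<a<b$, and let $n\ge3$.*

1. *Suppose that $r\ge r_v$ and (2.4) holds. For every $\boldsymbol\lambda\in\Lambda^n$, with $\pi_n=G_n(\Lambda_a)$,*
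$$\mathrm{Reg}(\widehat{\boldsymbol\theta}^{\,\mathrm{NP}},\boldsymbol\lambda)\le\exp\Big(\frac{C\log n}{\log\log n}\Big)\min\Big\{\sqrt{\frac\kappa n},\ \frac{\kappa}{n\pi_n}\Big\}.\tag{3.2}$$
2. *Suppose that $r<r_v$ and the units are independent. Every estimator, randomized or not, satisfies*
$$\sup_{\boldsymbol\lambda\in\Lambda_a^n}\mathrm{Reg}(\widehat{\boldsymbol\theta},\boldsymbol\lambda)\ge c.\tag{3.3}$$
3. *For independent units and any $r$, the supremum in (3.3) is at least $c/n$.*

*Proof.* See Appendix. □

Thus, for independent units with rates in $[a,b]$, the minimax regret has constant order when $r<r_v$ and equals $n^{-1+o(1)}$ when $r\ge r_v$. The estimator does not use $a$, $\pi_n$ or $\kappa$.

The first bound in (3.2) allows rates to vanish, so for it $\mathcal A$ need only contain the event types that occur. The next theorem shows that its exponent is also optimal in general.

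**Theorem 3.2.** *Let $d=1$, $\mathcal A=\{1,2\}$ and $r=r^*=2$, and let the units be independent. For all large $n$, every estimator satisfies*
$$\sup_{\boldsymbol\lambda\in\Lambda^n}\mathrm{Reg}(\widehat{\boldsymbol\theta},\boldsymbol\lambda)\ge n^{-1/2}\exp\Big(-\frac{C\log n}{\log\log n}\Big).$$

*Proof.* See Appendix. □

**Remark 3.1.** The proof of (3.2) uses only that the target is a nonnegative combination of rates $\lambda_\alpha$ with $\alpha_v>0$. The same bound therefore holds for estimating each unit's variance at site $v$, or its covariance between $v$ and another site.

**Remark 3.2.** Suppose the counts are sums over subjects whose contributions are independent and identically distributed as in (2.1). Splitting the subjects into $r$ equal groups then gives $r$ replicates. The oracle for the split data is at least as good as the oracle for the pooled counts, and Theorem 3.1 says how many groups must be kept apart to attain it. Binomial thinning of the pooled counts is no substitute, since (3.3) covers randomized estimators.

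As in [13, 16], the upper bound passes from the marginal probabilities to the Bayes rule. Robbins' formula, which usually makes this step possible, fails for (2.1). We replace it by an identity between generating functions, valid when $r\ge r_v$, in which the numerator of the Bayes rule is obtained by dividing by a polynomial. The relevant probabilities differ from one another by powers of $n$, so the division must be controlled in a weighted norm. A linear program supplies, for each outcome, a rescaling of the variables under which the division loses only a factor $n^{o(1)}$.

## 4. Proof of Theorem 3.1

Put $\psi_\alpha(z)=\sum_{k=1}^rz_k^\alpha$. The generating function of $p_\mu$ is the entire function
$$F_\mu(z)=\sum_xp_\mu(x)z^x=\int\exp\{\langle\lambda,\psi(z)\rangle-r|\lambda|\}\,d\mu(\lambda).\tag{4.1}$$
When convenient, we label the $s$ scalar variables by a single index $l=(k,u)$. Then $M_r(\alpha,l)=z_l\partial_l\psi_\alpha$, so $M_r$ is the Jacobian of $\psi$ with rescaled columns.

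### 4.1. A Robbins formula for replicated counts

Write $[F]_j$ for the part of a power series that is homogeneous of degree $j$. Write $\lambda_\alpha\mu$ for the measure with density $\lambda_\alpha$ with respect to $\mu$.

**Lemma 4.1.** *Let $r\ge r_v$ and $\alpha_v>0$. There are homogeneous polynomials $D\ne0$ and $A_1,\dots,A_s$ such that, for all finite signed measures $\mu$ on $\Lambda$ and all $j\ge0$,*
$$D\,[F_{\lambda_\alpha\mu}]_j=\sum_{l=1}^sA_l\,z_l\partial_l[F_\mu]_{j+|\alpha|}.\tag{4.2}$$

*Proof.* See Appendix. □

**Remark 4.1.** For one Poisson count, (4.2) reduces to Robbins' identity $g_\mu(x)=(x+1)p_\mu(x+1)$. For two sites with a common event $\alpha=e_1+e_2$ and two replicates, it reduces to
$$(z_{12}-z_{22})F_{\lambda_\alpha\mu}=\frac{\partial F_\mu}{\partial z_{11}}-\frac{\partial F_\mu}{\partial z_{21}},$$
where $z_{ku}$ refers to replicate $k$ and site $u$.

**Lemma 4.2.** *Let $r\ge r_v$, and let $c_0$ be a constant. For all integers $K\ge2$, all $y\in[-c_0,c_0]^s$, all $\mu$ and all $|x|\le K$,*
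$$|g_\mu(x)|\,K^{\langle y,x\rangle}\le e^{CK}\max_{|x'|\le K+m}|p_\mu(x')|\,K^{\langle y,x'\rangle},$$
*where $C$ may also depend on $c_0$.*

*Proof.* See Appendix. □

### 4.2. Size of the compound Poisson probabilities

Define
$$\mathcal Y=\{(y_1,\dots,y_r)\in\mathbb R^{s}:\langle y_k,\alpha\rangle\le1\text{ for all }k,\alpha\},\qquad \nu(x)=\max_{y\in\mathcal Y}\langle y,x\rangle.$$
Up to a bounded error, $\nu(x)$ is the least number of events that can produce $x$. Let $K_n=\lceil8m\log n/\log\log n\rceil$.

**Lemma 4.3.** *The maximum defining $\nu(x)$ is attained in a bounded set that does not depend on $x\in\mathbb N^s$. Moreover, for integers $K\ge2$,*
$$p(x|\lambda)\le e^{CK}K^{-\nu(x)}\qquad(x\in\mathbb N^s,\ \lambda\in\Lambda),\tag{4.3}$$
$$p(x|\lambda)\ge e^{-CK}K^{-\nu(x)}\qquad(|x|\le K,\ \lambda\in\Lambda_a),\tag{4.4}$$
*and for $n\ge n_0$,*
$$\sum_{|x|>K_n}\sup_{\lambda\in\Lambda}\sqrt{p(x|\lambda)}\le\frac1n.\tag{4.5}$$

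*Proof.* See Appendix. □

### 4.3. Discrepancy between two Bayes rules

For priors $G,H$ on $\Lambda$, let
$$\delta^2(G,H)=\sum_x\frac{(p_G(x)-p_H(x))^2}{p_G(x)+p_H(x)}.$$
This is within a factor of two of the squared Hellinger distance $d_H^2(p_G,p_H)=\sum_x(\sqrt{p_G}-\sqrt{p_H})^2$.

**Theorem 4.1.** *Let $r\ge r_v$. For all priors $G,H$ on $\Lambda$ and all integers $K\ge2$,*
$$\sum_{|x|\le K}p_G(x)\{t_H(x)-t_G(x)\}^2\le e^{CK}\min\Big\{\delta(G,H),\ \frac{\delta^2(G,H)}{G(\Lambda_a)}\Big\}.$$

*Proof.* See Appendix. □

### 4.4. Convergence of the NPMLE

The next bound uses only second moments of the empirical frequencies, so it tolerates dependence between units.

**Theorem 4.2.** *Under (2.3) and (2.4), for every $r$, every $\boldsymbol\lambda\in\Lambda^n$ and $n\ge n_0$,*
$$E\,\delta^2(G_n,\widehat G_n)\le C\,\frac{\kappa(K_n+1)^s+\log n}{n}.$$

*Proof.* See Appendix. □

### 4.5. Nonidentifiability below the threshold

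Below the threshold, the failure occurs around every prior that has a density bounded below on some open set.

**Theorem 4.3.** *Let $r<r_v$. Let $G$ be a prior that dominates a positive multiple of Lebesgue measure on a nonempty open set $U\subset\Lambda$. There are priors $G_+$ and $G_-$, equal to $G$ outside $U$, such that*
$$p_{G_+}=p_{G_-}=p_G\qquad\text{and}\qquad\sum_xp_G(x)\{t_{G_+}(x)-t_{G_-}(x)\}^2>0.$$

*Proof.* See Appendix. □

The construction is Wijsman's differential operator method [24], with the roles of parameter and observation exchanged. A related algebraic condition governs best unbiased estimation in incomplete exponential families [14].

## 5. Values of the threshold

For a nonempty set $W$ of sites, let $\mathcal A_W$ be the set of event types supported in $W$. Let $\deg_W(v)$ count those with $\alpha_v>0$, and write $\deg(v)$ when $W$ contains all sites. The *pair model* on a simple graph has as event types the unit vectors and the vectors $e_u+e_{u'}$ for the edges $uu'$.

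**Theorem 5.1.** *We have $r_v\le\deg(v)$, and $r_v=1$ if and only if $\deg(v)=1$. Also,*
$$\max_W\Big\lceil\frac{|\mathcal A_W|}{|W|}\Big\rceil\le r^*\le\max_W\min_{v\in W}\deg_W(v).\tag{5.1}$$
*Furthermore:*

1. *For a single site, $r^*=|\mathcal A|$.*
2. *If $\mathcal A$ consists of the indicators of all runs of at most $\ell$ consecutive sites, and $d>\ell(\ell-1)/2$, then $r^*=\ell$.*
3. *For the pair model on a $q$-dimensional cubic grid with more than $q$ sites per side, $r^*=q+1$.*
4. *A pair model has $r^*\le2$ if and only if every connected component is a tree or contains exactly one cycle, whose length is odd.*
5. *For the pair model on the complete graph with $d\ge2$ sites,*
$$r^*=d+1-\Big\lfloor\frac{\sqrt{8d+1}-1}{2}\Big\rfloor.$$

*Proof.* See Appendix. □

By part 4 and (5.1), the threshold is two for an odd cycle and three for an even cycle. Both have two parameters per site, so a parameter count alone does not determine the threshold.

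## 6. Counts along a sequence

We now consider the spatial setting that motivates [16]. Place $n$ positions on a circle, to avoid boundary effects. Every arc $I$ of at most $\ell$ positions has a deterministic unknown rate $\lambda_I\in[0,b]$. One replicate consists of the counts $Y_i=\sum_{I\ni i}N_I$, with independent $N_I\sim Poisson(\lambda_I)$. We observe $r$ independent replicates and estimate $\theta_i=EY_i$. No stationarity or smoothness of the rates is assumed.

Fix $L\ge\ell$, and let $n\ge2L+\ell$. Let $X_i$ collect the counts at positions $i-L,\dots,i+L$ in all replicates. Each $X_i$ follows the model of Section 2, with $d=2L+1$, runs of at most $\ell$ sites as event types, and rate bound $\ell b$. The bound is larger because arcs crossing an end of the window are truncated.

Take $v$ to be the central site. The oracle in (2.2) is then the best sliding-window rule for the given rates, as in the extended compound decision problem [7]. The estimator $\widehat{\boldsymbol\theta}^{\,\mathrm{NP}}$ applies (2.3) to the overlapping windows.

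**Theorem 6.1.** *Fix $\ell$, $r$ and $b$ in this model.*

1. *If $r\ge\ell$, then for each fixed $L\ge\ell$, the regret of $\widehat{\boldsymbol\theta}^{\,\mathrm{NP}}$ is at most $n^{-1/2+o(1)}$, uniformly over rates in $[0,b]$. For fixed $a>0$, it is at most $n^{-1+o(1)}$, uniformly over rates in $[a,b]$.*
2. *If $r<\ell$, there are $c>0$ and $L_0$, depending only on $\ell,r,b$, with the following property. For $L\ge L_0$ and every $n\ge2L+\ell$ divisible by $\ell^2+1$, every estimator has worst-case regret at least $c$ over rates in $[0,b]$.*

*Proof.* See Appendix. □

## 7. Concluding remarks

For compound Poisson counts with finitely many event types and bounded rates, a rank condition decides whether empirical Bayes can attain the oracle. Below the threshold, additional units cannot compensate for missing replicates. At the threshold, the ordinary NPMLE already works, and the identity (4.2) is needed only in the analysis.

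We have not determined the factor $n^{o(1)}$. For independent Poisson counts, the results cited in Section 1 give a power of $\log n$ in its place. Those results and Theorem 3.2 also show that, when rates may vanish, the minimax exponent depends on the model, and we do not know it in general. Finally, our constants depend on $\mathcal A$, and we have not studied the computation of the NPMLE when $|\mathcal A|$ is large.

## Appendix A: Proofs

### A.1. Proof of Theorem 3.1

*Part 1.* The regret is at most $B^2$, so after enlarging $C$ we may assume $n\ge n_0$. We may also assume $\kappa\le n$, since (2.4) always holds with $\kappa=n$. Write $K=K_n$, $p=p_{G_n}$, $t=t_{G_n}$ and $\Delta=t_{\widehat G_n}-t$, so that $|\Delta|\le B$. Let $\Omega=\{x:|x|\le K,\ p(x)>0\}$, and define
$$\widetilde p(x)=\frac1n\sum_iI(X_i=x),\qquad Z(x)=\frac1n\sum_iI(X_i=x)\{t(x)-\theta_i\}.$$
We have $E\widetilde p(x)=p(x)$ and $EZ(x)=t(x)p(x)-g_{G_n}(x)=0$. By (2.4), their variances are at most $\kappa p(x)/n$ and $\kappa B^2p(x)/n$. With $\chi^2=\sum_\Omega(\widetilde p-p)^2/p$, it follows that
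$$E\chi^2\le\frac{\kappa(K+1)^s}{n},\qquad E\sum_\Omega\frac{Z^2}{p}\le\frac{\kappa B^2(K+1)^s}{n}.\tag{A.1}$$

Group the units by the value of $X_i$. Using $\widetilde p\Delta^2\le p\Delta^2+B|\Delta||\widetilde p-p|$ and the arithmetic-geometric mean inequality, we obtain, almost surely,
$$\begin{aligned}
&\frac1n\sum_i\big[(\widehat\theta_i^{\,\mathrm{NP}}-\theta_i)^2-(t(X_i)-\theta_i)^2\big]\\
&\quad\le\sum_\Omega(\widetilde p\Delta^2+2\Delta Z)+B^2\sum_{|x|>K}\widetilde p\\
&\quad\le3\sum_\Omega p\Delta^2+B^2\chi^2+\sum_\Omega\frac{Z^2}p+B^2\sum_{|x|>K}\widetilde p .
\end{aligned}$$
The expectation of the left side is the regret. By (A.1) and (4.5), the last three terms have total expectation at most $e^{CK}\kappa/n$.

Theorem 4.1 holds for every $H$, so we may apply it to the first term with $H=\widehat G_n$. Theorem 4.2 gives $E\delta^2\le e^{CK}\kappa/n$, and hence $E\delta\le e^{CK}\sqrt{\kappa/n}$. Since $\kappa/n$ is at most the minimum in (3.2), the claim follows.

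*Part 2.* Draw $\lambda_1,\dots,\lambda_n$ independently from a prior $G$. Using $t_G$ as a competitor in the definition of $R^*(G_n)$ shows that $ER^*(G_n)\le R^*(G)$. The posterior mean of $\theta_i$ given all the data is $t_G(X_i)$. Therefore every estimator satisfies
$$E_G\,\mathrm{Reg}(\widehat{\boldsymbol\theta},\boldsymbol\lambda)\ge\frac1n\sum_iE_G\{\widehat\theta_i-t_G(X_i)\}^2.\tag{A.2}$$
Apply Theorem 4.3 to the uniform prior $G$ on $\Lambda_a$. The data have the same law under $G_+$ and $G_-$. Hence the two right sides of (A.2) add up to at least $\frac12\sum_xp_G(t_{G_+}-t_{G_-})^2$, a positive number independent of $n$.

*Part 3.* If two laws are at total variation distance at most $1/2$, then for any statistic $T$ and numbers $\tau_0,\tau_1$,
$$E_0(T-\tau_0)^2+E_1(T-\tau_1)^2\ge(\tau_0-\tau_1)^2/4.\tag{A.3}$$
This follows by integrating against the smaller of the two densities.

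Take point masses at two elements of $\Lambda_a$ that differ only in coordinate $e_v$, by $c_1/\sqrt n$. The data are a function of the event counts, whose joint laws have squared Hellinger distance at most $rc_1^2/(4a)$. Total variation is bounded by Hellinger distance. For small $c_1$, (A.2) and (A.3) give the claim. □

### A.2. Proof of Lemma 4.1

Row $\alpha$ of $M_r$ is not in the span of the other rows. Hence some vector over $\mathbb R(z)$ is annihilated by all other rows but not by row $\alpha$. Clearing denominators gives polynomials $A_l$ and $D\ne0$ with
$$\sum_lM_r(\beta,l)A_l=D\,I(\beta=\alpha),\qquad\beta\in\mathcal A.\tag{A.4}$$
Row $\beta$ is homogeneous of degree $|\beta|$. Choose $q$ with $[D]_q\neq0$. Then (A.4) remains true with $[D]_q$ and $[A_l]_{q-|\alpha|}$ in place of $D$ and $A_l$, and we make this replacement.

Differentiating (4.1) gives $z_l\partial_lF_\mu=\sum_\beta M_r(\beta,l)F_{\lambda_\beta\mu}$. By (A.4),
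$$\sum_lA_l\,z_l\partial_lF_\mu=D\,F_{\lambda_\alpha\mu}.$$
The part of degree $q+j$ of this identity is (4.2). □

### A.3. Proof of Lemma 4.2

Let $\|Q\|$ be the largest modulus of a coefficient of a polynomial $Q$. Gelfond's inequality [1, Lemma 1.6.11] implies that nonzero polynomials in $s$ variables satisfy
$$\|P\|\,\|Q\|\le e^{s\deg(PQ)}\|PQ\|.$$
Let $\|Q\|_y$ be the norm of $Q(K^{y_1}z_1,\dots,K^{y_s}z_s)$. Rescaling the variables preserves products and degrees, so the same inequality holds for $\|\cdot\|_y$.

Fix $\alpha$ with $\alpha_v>0$ and $j\le K$. Let $q=\deg D$, and let $S$ be the maximum in the statement of the lemma. The polynomials $D$ and $A_l$ are fixed, and $z_l\partial_l$ multiplies the coefficient of $z^{x'}$ by $x'_l$. Thus $\|D\|_y\ge cK^{-c_0q}$, and the right side of (4.2) has norm at most $CK^{c_0q}(K+m)S$. Gelfond's inequality gives
$$\big\|[F_{\lambda_\alpha\mu}]_j\big\|_y\le Ce^{s(K+q)}K^{2c_0q}(K+m)S\le e^{CK}S.$$
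Since $g_\mu=\sum_\alpha\alpha_v\,p_{\lambda_\alpha\mu}$, the lemma follows. □

### A.4. Proof of Lemma 4.3

Write $x=(x_1,\dots,x_r)$ with $x_k\in\mathbb N^d$. By linear programming duality,
$$\nu(x)=\min\Big\{\sum_{k,\alpha}\zeta_{k\alpha}:\ \zeta\ge0,\ \sum_\alpha\zeta_{k\alpha}\alpha=x_k\text{ for all }k\Big\}.\tag{A.5}$$
This program is feasible because $\mathcal A$ contains the unit vectors. For the same reason $\mathcal Y\subset(-\infty,1]^s$, so $\mathcal Y$ contains no line. The maximum over $\mathcal Y$ is therefore attained at one of its finitely many vertices.

For $y\in\mathcal Y$, evaluate the generating function of $p(\cdot|\lambda)$ at $z_l=K^{y_l}$. Since every $z_k^\alpha\le K$, we get $p(x|\lambda)K^{\langle y,x\rangle}\le\exp(r|\mathcal A|bK)$. This proves (4.3).

For (4.4), round a minimizer in (A.5) down to integers and make up the deficit with unit events. The resulting integer vector $\zeta'$ produces $x$, and it satisfies $|\zeta'|\le\nu(x)+rm|\mathcal A|$ and $|\zeta'|\le|x|\le K$. Hence
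$$p(x|\lambda)\ge e^{-r|\mathcal A|b}\prod_{k,\alpha}\frac{a^{\zeta'_{k\alpha}}}{\zeta'_{k\alpha}!}\ge e^{-r|\mathcal A|b}\min(a,1)^K\,K^{-\nu(x)-rm|\mathcal A|}.$$

Finally, $(1/m,\dots,1/m)\in\mathcal Y$, so $\nu(x)\ge|x|/m$. If $K=K_n$ satisfies $K^{1/(4m)}\ge2$, then (4.3) bounds the sum in (4.5) by
$$e^{CK}K^{-K/(4m)}\sum_x2^{-|x|}=n^{-2+o(1)}.\qquad\square$$

### A.5. Proof of Theorem 4.1

Let $\mu=H-G$ and $\delta=\delta(G,H)$. By (4.3), every $x'$ satisfies
$$|p_\mu(x')|\le\delta\sqrt{p_G(x')+p_H(x')}\le e^{CK}\delta K^{-\nu(x')/2}.$$
Fix $|x|\le K$, and let $y$ be a vertex of $\mathcal Y$ with $\langle y,x\rangle=\nu(x)$. Apply Lemma 4.2 with $y/2$. Since $\langle y,x'\rangle\le\nu(x')$ for all $x'$, we obtain $|g_\mu(x)|\le e^{CK}\delta K^{-\nu(x)/2}$.

The identity $p_G(t_H-t_G)=g_\mu-t_Hp_\mu$ and the bound $0\le t_H\le B$ now give
$$p_G(x)\,|t_H(x)-t_G(x)|\le e^{CK}\delta K^{-\nu(x)/2}.\tag{A.6}$$
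For the first bound, multiply (A.6) by $|t_H-t_G|\le B$ and use $\nu\ge0$. For the second, square (A.6) and divide by $p_G(x)$, which is at least $G(\Lambda_a)e^{-CK}K^{-\nu(x)}$ by (4.4). In both cases, sum over at most $(K+1)^s$ values of $x$. □

### A.6. Proof of Theorem 4.2

We use the midpoint argument for maximum likelihood [23] and the notation $p,\widetilde p,\Omega,\chi^2$ of A.1. Let $\bar p=(p+p_{\widehat G_n})/2$ and $h=d_H(p,\bar p)$. On $\{p>0\}$, let $u=\log(\bar p/p)$. Concavity of the logarithm and (2.3) give $\sum\widetilde pu\ge-(\log n)/n$. The Kullback–Leibler divergence $-\sum pu$ is at least $h^2$. Thus
$$h^2\le\sum(\widetilde p-p)u+\frac{\log n}n.\tag{A.7}$$

Since $\bar p/p\ge1/2$, we have $u^2\le8(\sqrt{\bar p/p}-1)^2$. By the Cauchy–Schwarz inequality, the part of the sum in (A.7) over $\Omega$ is at most $\sqrt8\,\chi h\le h^2/2+4\chi^2$.

We also have $|u|\le\log(2/p)$ and $p\log(2/p)\le2\sqrt p$. The rest of the sum therefore has expectation at most $4\sum_{|x|>K_n}\sqrt{p(x)}\le4/n$, by (4.5). Hence $Eh^2\le8E\chi^2+(8+2\log n)/n$. Finally,
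$$\delta^2(G_n,\widehat G_n)=2\sum\frac{(\bar p-p)^2}{\bar p}\le2(1+\sqrt2)^2h^2,$$
and (A.1) completes the proof. □

### A.7. Proof of Theorem 4.3

Let $\mathcal I$ be the ideal of real polynomials $P$ in the variables $(w_\alpha)_{\alpha\in\mathcal A}$ such that $P\circ\psi=0$. Put $\partial_\theta=\sum_\alpha\alpha_v\partial_\alpha$, where $\partial_\alpha=\partial/\partial w_\alpha$. We first show that some $P\in\mathcal I$ has $\partial_\theta P\notin\mathcal I$.

Suppose instead that $\partial_\theta\mathcal I\subset\mathcal I$. Give $w_\alpha$ the multidegree $\alpha$ and $z_{ku}$ the multidegree $e_u$. The map $P\mapsto P\circ\psi$ preserves multidegrees, so a polynomial lies in $\mathcal I$ exactly when all its multihomogeneous components do. If $P\in\mathcal I$ has multidegree $\beta$, the terms $\alpha_v\partial_\alpha P$ of $\partial_\theta P$ have the distinct multidegrees $\beta-\alpha$. It follows that
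$$\partial_\alpha\mathcal I\subset\mathcal I\qquad\text{whenever }\alpha_v>0.\tag{A.8}$$

Since $r<r_v$, some row $\alpha$ with $\alpha_v>0$ lies in the span of the other rows of $M_r$. By the Jacobian criterion [6], the transcendence degree of a family of real polynomials equals the rank of its Jacobian over the field of rational functions. Hence $\psi_\alpha$ is algebraic over the field generated by the other $\psi_\beta$.

Clearing denominators gives $\sum_{j=0}^qP_jw_\alpha^j\in\mathcal I$, where the $P_j$ do not involve $w_\alpha$ and $P_q\notin\mathcal I$. Applying (A.8) $q$ times gives $q!P_q\in\mathcal I$, a contradiction.

Now choose $P\in\mathcal I$ with $\partial_\theta P\notin\mathcal I$. Choose a nonzero smooth function $\varphi\ge0$ with compact support in $U$, and put
$$d\mu(\lambda)=e^{r|\lambda|}\,P(-\partial)\varphi(\lambda)\,d\lambda,\qquad\Phi(w)=\int e^{\langle\lambda,w\rangle}\varphi(\lambda)\,d\lambda .$$
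Integration by parts gives $\int e^{\langle\lambda,w\rangle-r|\lambda|}d\mu=P(w)\Phi(w)$. Consequently,
$$F_\mu=(P\Phi)\circ\psi=0,\qquad\sum_xg_\mu(x)z^x=\{\partial_\theta(P\Phi)\}\circ\psi=\{(\partial_\theta P)\Phi\}\circ\psi .$$
The last function is not identically zero, because $\Phi>0$ at real arguments. Thus $p_\mu=0$ and $g_\mu\ne0$. Also, $\mu(\Lambda)=\sum_xp_\mu(x)=0$.

For small $\varepsilon>0$, the measures $G_\pm=G\pm\varepsilon\mu$ are therefore priors with marginal $p_G$. This marginal is positive everywhere, and $t_{G_+}-t_{G_-}=2\varepsilon g_\mu/p_G$ is not identically zero. □

### A.8. Proof of Theorem 3.2

Here $\psi=(z_1+z_2,\ z_1^2+z_2^2)$ and $\partial_\theta=\partial_1+2\partial_2$. For $P(w)=(w_1^2-w_2)^2/4$,
$$P\circ\psi=z_1^2z_2^2,\qquad(\partial_\theta P)\circ\psi=2z_1z_2(z_1+z_2)-2z_1z_2.\tag{A.9}$$
We use this to change the Bayes rule at a rare odd outcome while changing the marginal essentially only at common even outcomes.

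Take $a=b/2$ and $K=K_n\ge4$. The Lagrange basis polynomials for $K+1$ equally spaced nodes in $[a,b]$ have coefficients bounded by $e^{CK}$. Indeed, their numerators have coefficients at most $(1+b)^K$, and their denominators have modulus
$$\{(b-a)/K\}^Kj!(K-j)!\ge\{(b-a)/(2e)\}^K.$$
Interpolation on the product grid therefore gives a signed measure $\sigma$ on $[a,b]^2$, of total variation at most $e^{CK}$, with $\int Q\,d\sigma=\{P(\partial)Q\}(0)$ for all polynomials $Q$ of degree at most $K$. The Taylor series of $\int e^{\langle\lambda,w\rangle}d\sigma$ then agrees with $P$ through degree $K$.

Let $\mu$ be $e^{2|\lambda|}\sigma$, normalized so that its variation measure $|\mu|$ is a probability. By (A.9),
$$p_\mu(x)=0\quad\text{for }|x|\le K,\ x\ne(2,2),\qquad|g_\mu(1,1)|\ge e^{-CK}.$$
Let $\delta_\lambda$ denote a point mass. For $\eta=c_1/\sqrt n\le1/4$, define the priors
$$H_0=\eta|\mu|+\frac{1-\eta}2\big(\delta_{(0,0)}+\delta_{(0,b)}\big),\qquad H_1=H_0+\eta\big(\mu-\mu(\Lambda)\delta_{(0,0)}\big).$$
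On $\{|x|\le K\}$, their marginals differ only at $(0,0)$ and $(2,2)$. There the difference is at most $\eta$, while $p_{H_0}\ge c$. Together with (4.5), this gives $d_H^2(p_{H_0},p_{H_1})\le C\eta^2+\eta/n$. For small $c_1$, the two laws of $n-1$ units are thus at total variation distance at most $1/2$.

At $x^*=(1,1)$, the two marginals have a common value in $[c\eta,\eta]$, because neither point mass can produce an odd count. Hence $|t_{H_1}(x^*)-t_{H_0}(x^*)|\ge e^{-CK}$. In (A.2), retain only the event $X_i=x^*$, and apply (A.3) conditionally on it. For one of the two priors, the expected regret is at least $c\eta e^{-CK}$. □

### A.9. Proof of Theorem 5.1

For distinct $\alpha^{(1)},\dots,\alpha^{(j)}$, the determinant of the $j\times j$ matrix $(z_k^{\alpha^{(i)}})$ is nonzero, because the terms of its expansion are distinct monomials.

Let $\omega$ be a nonzero linear relation among the rows of $M_r$. Let $W$ be the set of sites touched by event types in the support of $\omega$. For $v\in W$, the columns $(k,v)$ give
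$$\sum_\alpha\omega_\alpha\alpha_vz_k^\alpha=0,\qquad k=1,\dots,r.$$
By the preceding observation, more than $r$ of the coefficients $\omega_\alpha\alpha_v$ are nonzero. Thus $\deg_W(v)>r$ for every $v\in W$. This proves $r_v\le\deg(v)$ and the upper bound in (5.1).

The rows in $\mathcal A_W$ are supported on $r|W|$ columns, which gives the lower bound in (5.1). When $r=1$, the rows of the unit vectors form an invertible diagonal matrix and span every other row. Hence $r_v>1$ if $\deg(v)>1$.

Part 1 is immediate from (5.1). In part 2, $|\mathcal A|=\ell d-\ell(\ell-1)/2>(\ell-1)d$, and the rightmost site of any $W$ has degree at most $\ell$. In part 3, a grid with $N>q$ sites per side has $|\mathcal A|/d=q+1-q/N>q$, and the lexicographically last site of any $W$ has degree at most $q+1$. So the two sides of (5.1) agree in both cases.

For parts 4 and 5, express $(z_{1u},\dots,z_{ru})$ in an orthonormal basis whose first vector is constant. Let $\xi_u$ collect the remaining $r-1$ coordinates. Then
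$$\psi_{e_u+e_{u'}}=\psi_{e_u}\psi_{e_{u'}}/r+\langle\xi_u,\xi_{u'}\rangle .$$
The $\psi_{e_u}$ and the $\xi_u$ together form a coordinate system. Hence $M_r$ has full row rank exactly when the Jacobian of the edge polynomials $\langle\xi_u,\xi_{u'}\rangle$ does.

For $r=2$, rescaling rows and columns turns this Jacobian into the unsigned incidence matrix of the graph. On a connected component, its kernel consists of the vectors that change sign across every edge. A component with $j$ vertices therefore has rank $j-1$ if it is bipartite, and rank $j$ otherwise. The rank equals the number of edges exactly in the cases listed in part 4.

For the complete graph, full row rank means that the factor analysis model with $d$ variables and $\rho=r-1$ factors has full dimension. For $\rho<d$, its codimension is $\max\{\binom{d-\rho}2-\rho,0\}$ [4, Theorem 2]. This vanishes exactly when $(d-\rho)(d-\rho+1)\le2d$, which gives part 5. □

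### A.10. Proof of Theorem 6.1

*Part 1.* The upper bound in (5.1) gives $r^*\le\ell$ for every window length. Windows whose centers are at cyclic distance at least $2L+\ell$ are independent, so (2.4) holds with $\kappa=4L+2\ell$. If all $\lambda_I\ge a$, then $\pi_n=1$. Now apply (3.2) with rate bound $\ell b$.

*Part 2.* Let $d_0=\ell^2$. By Theorem 5.1, the run model on $d_0$ sites has a site $v$ with $r<r_v$. Theorem 4.3 provides priors $G_\pm$ for this model, with all rates in $[b/2,b]$.

Divide the circle into blocks of $d_0$ positions, separated by single positions. Draw the rates in the blocks independently from $G_\pm$, and give rate zero to every arc not contained in a block. Let $R_\pm$ be the average Bayes risk given all the data. The data have the same law for both signs. As in A.1, every estimator has average risk at least $R_\pm+2c$ for one of the signs, where $c>0$ does not depend on $n$ or $L$.

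For that sign and $L\ge d_0$, consider the following window rule. If exactly one residue class modulo $d_0+1$ contains only zero counts in the window, treat it as the class of separators and return the Bayes estimate for the central position. Otherwise return zero.

The true separators always have zero counts. Every other position has unit events at rate at least $b/2$. The rule therefore differs from the Bayes estimate with probability at most
$$d_0\exp\Big(-\frac b2\Big\lfloor\frac{2L+1}{d_0+1}\Big\rfloor\Big).$$
The means are bounded by $b\ell^2$, so for $L\ge L_0$ the average risk of this rule is at most $R_\pm+c$. The expected risk of the best window rule is no larger. Hence the expected regret of the estimator is at least $c$. □
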